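# HOW MUCH LARGER MUST A REAL DESTABILIZING PERTURBATION BE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let β be the distance from a real stable matrix A to the complex unstable matrices, let μ be its numerical abscissa, and put κ = max{1, μ/β}. We show that A can always be destabilized by a real constant perturbation of norm O(κ^{1/3}β), and that ẋ = Ax can always be destabilized by a real time-varying perturbation of norm O(κ^{1/5}β). The perturbations are unstructured, their rate of variation is unrestricted, and the constants do not depend on the order of A. Both exponents are optimal, even if μ is replaced by ‖A‖₂. Our examples attain the first bound up to a constant and the second up to a factor O(log²κ).

## 1. INTRODUCTION.

Let $A\in R^{n\times n}$ be stable, meaning that its eigenvalues have negative real parts. Van Loan (1985) proposed to measure its stability by the Frobenius norm of the smallest complex E for which A + E is unstable. This norm is

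$$\beta(A)=\min_{\omega\in R}\sigma_{\min}(A-i\omega I).$$

He also introduced the corresponding minimum $\beta_R(A)$ over real E. His paper closes with a real perturbation built from a pair of complex singular vectors. It is nearly as small as β(A) if certain quotients are moderate, and he leaves their size unexplained.

Errors in a real model need not be constant, so we consider a third quantity as well:

$$\beta_T(A)=\inf\Big\{\sup_t\|E(t)\|_F \;\Big|\; \text{some solution of } \dot x=(A+E(t))x \text{ does not tend to }0\Big\}.$$

Here $E(t)\in R^{n\times n}$ is measurable. It is well known that

$$\beta(A)\le\beta_T(A)\le\beta_R(A)\le\sigma_{\min}(A).\tag{1.1}$$

The first inequality is the small gain theorem. See Hinrichsen and Pritchard (2005, Chapter 5). Thus a large β(A) guarantees safety. Our question is the converse: if β(A) is small, how small a real perturbation is certain to cause instability?

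For example, take $0<\varepsilon\le1$ and

$$A=\begin{bmatrix}-\varepsilon&1\\-\varepsilon&-\varepsilon\end{bmatrix}.\tag{1.2}$$

A real 2-by-2 matrix is stable exactly when its trace is negative and its determinant is positive. Since $\|A\|_2\le1+\varepsilon$ and $\det A=\varepsilon(1+\varepsilon)$, we get $\beta_R(A)=\min\{\sqrt2\,\varepsilon,\sigma_{\min}(A)\}\ge\varepsilon$. However, $\beta(A)\le|\det(A-i\sqrt\varepsilon I)|\le3\varepsilon^{3/2}$. So the ratio $\beta_R/\beta$ is unbounded, and it grows here like $(\|A\|_2/\beta)^{1/3}$.

We shall see that no matrix of any order does worse. Let

$$\mu(A)=\lambda_{\max}\big((A+A^T)/2\big)\le\|A\|_2$$

be the numerical abscissa, and write $\mu_+=\max\{\mu(A),0\}$ and $\beta=\beta(A)$.

**THEOREM 1.1.** *Every real stable A satisfies*

$$\beta_R(A)\le\max\{4\beta,\ (4\mu_+\beta^2)^{1/3}\}.$$

Our main results show that time-varying perturbations obey a different law.

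**THEOREM 1.2.** *Every real stable A satisfies*

$$\beta_T(A)\le\max\{100\beta,\ 16(\mu_+\beta^4)^{1/5}\}.$$

**THEOREM 1.3.** *There is an absolute constant c > 0 and a sequence of real stable matrices, of increasing order, along which $\|A\|_2/\beta\to\infty$ and*

$$\beta_T(A)\ge\frac{c\,(\|A\|_2\,\beta^4)^{1/5}}{\log^2(\|A\|_2/\beta)}.$$

The upper bounds involve neither n nor ‖A‖₂. Adding a skew-symmetric or negative semidefinite term to A does not increase μ, so the bounds remain useful for stiff discretizations. We have not tried to optimize their constants.

Much of the earlier work concerns computation. Byers (1988) gave a reliable method for β. Qiu et al. (1995) found a formula for the 2-norm version of $\beta_R$, and Guglielmi et al. (2017) compute upper bounds in the Frobenius norm.

Several comparisons are also known. The unboundedness of $\beta_R/\beta$ goes back to Hinrichsen and Pritchard (1986), and (1.2) is an example of their type. Lewkowicz (1992) characterized equality of the real and complex radii. Byers and Kressner (2004) showed that the real and complex condition numbers of a simple eigenvalue differ by at most √2, which is a first-order statement. Time-varying radii were studied by Colonius and Kliemann (1990). Megretski asked a question about cyclic matrices whose positive answer would have bounded the loss in the small gain test, for a real time-varying gain, by an absolute constant. Its answer is negative; see Megretski (2001) and Rump (2001). We have not found either exponent in this literature.

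In §2 we prove Theorem 1.1, starting from Van Loan's perturbation. In §3 we prove Theorem 1.2 by showing that a large ratio $\beta_T/\beta$ forces the peak of the resolvent norm to be both narrow and flat. In §4 we construct the matrices of Theorem 1.3. Vector norms are Euclidean and are written |·|.

## 2. THE CONSTANT PERTURBATION CASE.

Call a unit vector $z=x+iy$, with x and y real, *aligned* if $x^Ty=0$ and $|y|\le|x|$. Every complex unit vector becomes aligned after multiplication by a scalar of modulus one. For an aligned vector,

$$\big|z-x/|x|\big|^2=2(1-|x|)\le2|y|^2.\tag{2.1}$$

The first lemma is Van Loan's construction.

**LEMMA 2.1.** *Suppose Re s ≥ 0, $z=x+iy$ is aligned, and $|(A-sI)z|\le\rho$. Then $|y|\le\rho/\beta_R(A)$. The same conclusion holds if $|(A^T-sI)z|\le\rho$.*

**PROOF.** Assume $y\ne0$ and write $(A-sI)z=r_1+ir_2$. The real matrix

$$E=-r_1x^T/|x|^2-r_2y^T/|y|^2\tag{2.2}$$

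satisfies $(A+E)z=sz$ and $\|E\|_F\le\rho/|y|$. Finally, $\beta_R(A^T)=\beta_R(A)$. Q.E.D.

Thus, when $\beta_R\gg\beta$, the critical oscillation follows a thin ellipse. Motion along a thin ellipse requires rapid instantaneous growth.

**LEMMA 2.2.** *Suppose ω ≥ 0, $z=x+iy$ is aligned, $|(A-i\omega I)z|=\beta$, and $|y|\le1/4$. Then*

$$\omega\le\omega/|x|\le\tfrac{16}{7}\,(\mu_+|y|+\beta).$$

**PROOF.** Put $a=|x|$ and $b=|y|$. We have

$$Ax=-\omega y+r_1,\qquad Ay=\omega x+r_2,\qquad |r_1|^2+|r_2|^2=\beta^2.\tag{2.3}$$

If b = 0, then ω ≤ β. Otherwise $v=(x/a+y/b)/\sqrt2$ is a unit vector and

$$\mu(A)\ge v^TAv\ge\frac{\omega(a^2-b^2)}{2ab}-\frac\beta b .$$

Now use $a^2-b^2\ge7/8$. Q.E.D.

**PROOF OF THEOREM 1.1.** Choose ω ≥ 0 and an aligned $z=x+iy$ with $|(A-i\omega I)z|=\beta$. Set

$$\gamma=\min\{\sigma_{\min}(A),\ \beta/|y|\},\qquad r=\gamma/\beta .$$

Then $\beta_R(A)\le\gamma$. Suppose r ≥ 4, so that $|y|\le1/r\le1/4$. By (2.3) and Lemma 2.2,

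$$\gamma\le\frac{|Ax|}{|x|}\le\frac{16}{7}\Big(\frac{\mu_+}{r^2}+\frac\beta r\Big)+\frac{\beta}{|x|}\le\frac{16\mu_+}{7r^2}+\frac\gamma7+\frac{\gamma}{\sqrt{15}} .$$

Hence $\gamma r^2\le4\mu_+$, that is, $\gamma^3\le4\mu_+\beta^2$. Q.E.D.

The proof shows that the bound is achieved by one of two explicit perturbations: (2.2) at an optimal frequency, or the smallest perturbation that makes A singular.

## 3. BOUNDING β_T(A).

Fix $0<\gamma<\beta_T(A)$. We use the following observation repeatedly:

(3.1) *If $x:[0,\infty)\to R^n$ is locally absolutely continuous and $|\dot x-Ax|\le\gamma|x|$ almost everywhere, then $x(t)\to0$.*

Indeed, x solves the perturbed equation with $E=(\dot x-Ax)x^T/|x|^2$, where we set E = 0 when x = 0.

In the next three lemmas ω > 0 is fixed, σ ≥ 0, and

$$s=\sigma+i\omega,\qquad \rho=f(\sigma)=\sigma_{\min}(A-sI),\qquad \eta=\rho/\gamma .$$

Note that ρ > 0. The first lemma says that the peak is narrow. Its proof uses an instability function in the manner of Chetaev.

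**LEMMA 3.1.** *If η ≤ 1/16, then $\sigma<32\eta^2\omega$.*

**PROOF.** Put ε = 4η ≤ 1/4, and suppose that $\sigma\ge2\varepsilon^2\omega$. Choose an aligned $w=w_1+iw_2$ with $|(A^T-sI)w|=\rho$. For a real state x put $Z=w^Tx$. If Z ≠ 0 and we apply the perturbation

$$E=\pm\gamma\,w_1x^T/(|w_1||x|),\tag{3.2}$$

then at that instant

$$\dot Z=sZ+|x|(\pm\gamma|w_1|+\vartheta),\qquad|\vartheta|\le\rho .$$

Let ψ be a continuous π-periodic function with slope 2ε on $[\pi/2-\varepsilon,\pi/2+\varepsilon]$ and slope $-4\varepsilon^2/(\pi-2\varepsilon)$ on the rest of the period. Both slopes m satisfy $|m|\le1/2$ and $\sigma+m\omega\ge0$. On each closed arc of slope m,

$$|\cos\theta-m\sin\theta|\ge\varepsilon/2 .\tag{3.3}$$

On the short arcs the left side is at least $2\varepsilon\cos\varepsilon-\sin\varepsilon$, and on the long arcs it is at least $\sin\varepsilon-0.38\varepsilon$.

Let $\theta=\arg Z$ and $V=\log|Z|+\psi(\theta)$. Away from the corners of ψ,

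$$\dot V=\sigma+m\omega+\frac{|x|}{|Z|}\Big(\pm\gamma|w_1|(\cos\theta-m\sin\theta)+\mathrm{Re}\big[(1-im)e^{-i\theta}\vartheta\big]\Big).\tag{3.4}$$

By (3.3), the first term in the large parentheses has modulus at least $\sqrt2\rho$. The second has modulus at most $\sqrt5\rho/2$. So one choice of sign makes $\dot V>0$.

It remains to check the corners. At $\theta\equiv\pi/2-\varepsilon \pmod\pi$, the function ψ is locally the maximum of two linear functions. The right derivative of V is then the larger of the two expressions (3.4), and it can be made positive. At $\theta\equiv\pi/2+\varepsilon$, the two values of $\cos\theta-m\sin\theta$ have the same sign, so one choice makes both expressions positive.

Consequently, from every state with Z ≠ 0, a constant perturbation (3.2) keeps V above its starting value for a short time. Consider the trajectories on intervals [0, T) that start at $w_1$ and satisfy $|\dot x-Ax|\le\gamma|x|$ and $V\ge V(0)$. By Zorn's lemma, one of them cannot be extended. If T were finite, this trajectory would have a limit at T with Z ≠ 0 and could be extended. Thus T = ∞. But |Z| is bounded away from zero along it, contradicting (3.1). Q.E.D.

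Next we show that the peak must be repeated at the third harmonic, with nearly the same singular vector.

**LEMMA 3.2.** *Suppose η ≤ 1/16, and let z be aligned with $|(A-sI)z|=\rho$. Put $s_3=\sigma+3i\omega$. Then there is an aligned $z_3$ with*

$$|(A-s_3I)z_3|\le16\rho,\qquad|z-z_3|\le200\eta .$$

**PROOF.** Write $R_1=(sI-A)^{-1}$ and $R_3=(s_3I-A)^{-1}$. The real or the imaginary part of $R_1$ has 2-norm at least $1/(2\rho)$. So there are real unit vectors b and c such that $g_1=c^TR_1b$ has modulus at least $1/(2\rho)$.

Put $g_3=c^TR_3b=p+iq$ and $D=|g_1-p|$. Choose U with |U| = 1 and $(g_1-p)U=-iD$. With θ = ωt, define

$$x(t)=e^{\sigma t}\,\mathrm{Re}\big(Ue^{i\theta}R_1b-(\mathrm{Re}\,U)e^{3i\theta}R_3b\big).$$

Then $\dot x-Ax=e^{\sigma t}ub$, where

$$u=(\mathrm{Re}\,U)(\cos\theta-\cos3\theta)-(\mathrm{Im}\,U)\sin\theta,\qquad|u|\le3|\sin\theta| .$$

Moreover,

$$e^{-\sigma t}c^Tx=pu+D\sin\theta+q(\mathrm{Re}\,U)\sin3\theta .$$

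This has modulus at least $(|g_1|-4|p|-3|q|)|\sin\theta|\ge(|g_1|-5|g_3|)|\sin\theta|$. By (3.1) we must have $|g_1|-5|g_3|<3/\gamma$. Hence

$$5|g_3|>(1/2-3\eta)/\rho\ge5/(16\rho),$$

and there is an aligned $z_3$ with $|(A-s_3I)z_3|\le16\rho$.

Let v and $v_3$ be the normalized real parts of z and $z_3$. Choose the sign of $z_3$ so that $v^Tv_3\ge0$. Lemma 2.1 and (2.1) give

$$|z-v|+|z_3-v_3|\le17\sqrt2\,\eta .\tag{3.5}$$

Now consider the trajectory

$$\tilde x(t)=\mathrm{Re}(e^{st}z)+\mathrm{Im}(e^{s_3t}z_3),\qquad|\dot{\tilde x}-A\tilde x|\le17\rho e^{\sigma t}.$$

The smaller singular value of $[v,\ v_3]$ is $|v-v_3|/\sqrt2$. Also $|\cos3\theta|\le3|\cos\theta|$, which implies $\cos^2\theta+\sin^23\theta\ge1/9$. Therefore

$$e^{-\sigma t}|\tilde x(t)|\ge\frac{|v-v_3|}{3\sqrt2}-17\sqrt2\,\eta .$$

By (3.1) the right side is less than 17η. Thus $|v-v_3|<175\eta$, and (3.5) completes the proof. Q.E.D.

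It follows that the peak is flat. The essential feature of the next bound is the square on η.

**LEMMA 3.3.** *If f is differentiable at σ > 0 and η ≤ 1/16, then*

$$|f'(\sigma)|\le400\eta^2+14\rho/\omega .$$

**PROOF.** Let z and u be unit singular vectors with $(sI-A)z=\rho u$ and $u^H(sI-A)=\rho z^H$. The function $\tau\mapsto|((\tau+i\omega)I-A)z|$ majorizes f and agrees with it at σ. Hence $f'(\sigma)=\mathrm{Re}\,u^Hz$.

Put $w=\bar u$, so that $|(A^T-sI)w|=\rho$ and $|f'(\sigma)|\le|w^Tz|$. Aligning w and z does not change this modulus. Lemma 2.1 then gives $|w-\bar w|\le2\eta$. With $z_3$ from Lemma 3.2,

$$w^Tz=(w-\bar w)^T(z-z_3)+\bar w^Tz+w^Tz_3-\bar w^Tz_3 .\tag{3.6}$$

The first term has modulus at most $400\eta^2$.

For unit vectors w′ and z′ and any scalars s′ and s″,

$$|s'-s''|\,|w'^Tz'|\le|(A^T-s'I)w'|+|(A-s''I)z'| .$$

Since A is real, $\bar w$ has residual ρ at $\bar s$. The last three terms of (3.6) are therefore bounded in modulus by $\rho/\omega$, $17\rho/(2\omega)$ and $17\rho/(4\omega)$. Q.E.D.

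**PROOF OF THEOREM 1.2.** Put $r=\gamma/\beta$ and suppose r ≥ 100. Choose ω ≥ 0 with $\sigma_{\min}(A-i\omega I)=\beta$. By (1.1), ω > 0. Let $\sigma_*$ be the first point at which f equals 2β. On $[0,\sigma_*]$ we have $\eta\le2/r<1/16$. Lemma 3.1 gives

$$\sigma_*<128\,\omega/r^2 .\tag{3.7}$$

The function f is Lipschitz, so Lemma 3.3 and (3.7) give

$$\beta\le\sigma_*\Big(\frac{1600}{r^2}+\frac{28\beta}{\omega}\Big)\le\frac{1600\,\sigma_*}{r^2}+0.36\,\beta .$$

Thus

$$\sigma_*\ge\beta r^2/2500 .\tag{3.8}$$

Comparing (3.7) with (3.8), we find $\omega>\beta r^4/320000>300\beta$.

On the other hand, Lemmas 2.1 and 2.2 give $\omega\le\frac{16}{7}(\mu_+/r+\beta)$. Since ω > 300β, it follows that $\omega\le3\mu_+/r$. Therefore $r^5<960000\,\mu_+/\beta<16^5\mu_+/\beta$. Now let γ increase to $\beta_T(A)$. Q.E.D.

The same argument gives a bound in terms of transient growth, for which we make no claim of optimality.

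**COROLLARY 3.4.** *If A is real and stable and $M=\sup_{t\ge0}\|e^{tA}\|_2$, then $\beta_T(A)\le100\sqrt M\,\beta(A)$.*

**PROOF.** We have M ≥ 1 and $f(\sigma)\ge\sigma/M$. If r ≥ 100, then (3.8) gives $r^2\le5000M$. Q.E.D.

## 4. A NEARLY EXTREMAL FAMILY.

The construction imitates diffusion on a circle with an uncertain drift. It is classical that a real drift can increase neither the maximum of the solution nor its total variation. An imaginary drift, however, can amplify a Fourier mode. We build a finite analogue and place it between two amplifiers, so that the dominant part of any perturbation acts as a drift. The difficulty is to control the remaining parts while amplifying as little as possible.

In this section N is a large integer, and ≲ and ≍ hide absolute constants. Signals and convolution kernels vanish for t < 0. Besides the $L^1$ norm $\|\cdot\|_1$ we use

$$\|x\|_*=\sum_{m\ge0}\ \sup_{[m,m+1]}|x| .$$

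We shall need the elementary estimates

$$\|x\|_1\le\|x\|_*,\qquad\|k*x\|_*\le2\|k\|_1\|x\|_*,\qquad\|e^{-t}*x\|_*\lesssim\|x\|_1 .$$

Choose the integer J so that $L=2^J$ lies between $N^2\log^{3/4}N$ and twice that number. Put ν = JN. Let $\ell_j$ be the j-fold convolution of the probability density $\nu e^{-\nu t}$.

**LEMMA 4.1.** *Let d(t) be the distance from t to the odd integers, and let $W(t)=N(1+Nd(t))^{-3}$. There is a kernel*

$$a(t)=e^{-t}\sum_{|k|\le2N}F_ke^{i\pi kt}\quad(t\ge0),\qquad F_k=F_{-k}\in R,\quad|F_k|\lesssim1,$$

*with the following properties. Here $\hat a$ is its Laplace transform, and $Da=a(0)\delta_0+a'$ is its distributional derivative.*

(i) $a(t)\asymp e^{-t}W(t)$, $\int a=1-N^{-2}$, *and Da has total variation* ≲ N.

(ii) $|1-\hat a(2\pi i)|\lesssim N^{-2}\log N$.

(iii) *For $1\le j\le2J+1$, we have $a*\ell_j\lesssim a$ and $|Da|*\ell_j\lesssim\nu a$ pointwise.*

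**PROOF.** Let Φ be the Jackson kernel, the multiple of $(\sin(\pi Nt/2)/\sin(\pi t/2))^4$ with integral one over [−1, 1]. On that interval $\Phi(t)\lesssim N(1+N|t|)^{-4}$, and $\Phi(t)\gtrsim N$ for $|t|\le1/N$.

The periodic convolution $W*\Phi$ is an even trigonometric polynomial of degree less than 2N, and $W*\Phi\asymp W$. For the lower bound, integrate over $|\tau|\le1/N$. For the upper bound, use $W(t-\tau)\lesssim W(t)$ when $|\tau|\le d(t)/2$, and $\Phi(\tau)\lesssim W(t)$ otherwise.

Let F be the multiple of $W*\Phi$ for which $a=e^{-t}F$ has integral $1-N^{-2}$. The multiplier is ≍ 1. Since $|W'|\le3NW$, we have $|a'|\lesssim Na$. This proves (i).

The function F is symmetric about every odd integer. Pairing the points at distance τ on either side of each one, we see that both $\int a(t)(1-\cos2\pi t)\,dt$ and $|\int a(t)\sin2\pi t\,dt|$ are

$$\lesssim\int_0^1\tau^2N(1+N\tau)^{-3}d\tau\lesssim N^{-2}\log N .$$

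This proves (ii).

For $0\le\tau\le t$, part (i) gives $a(t-\tau)\lesssim e^\tau(1+N\tau)^3a(t)\lesssim e^{N\tau}a(t)$. Also

$$\int\ell_j(\tau)e^{N\tau}d\tau=(1-1/J)^{-j}\lesssim1 .$$

Hence $a*\ell_j\lesssim a$. Splitting off one factor of the convolution gives $\ell_j(t)\lesssim\nu e^{-Nt}$. Since $a(0)\asymp N^{-2}$ and $a(t)\gtrsim N^{-2}e^{-t}$, we get $a(0)\ell_j\lesssim\nu a$. Together with $|a'|\lesssim Na$, this proves (iii). Q.E.D.

The next lemma is the main estimate. It bounds the total variation of the response, uniformly over all admissible drifts.

**LEMMA 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\varphi_{ij}(t)$, $1\le i,j\le J$, be real measurable functions with $\sum\|\varphi_{ij}\|_\infty\le c_0$, and put*

$$Ux=\nu^{-1}\sum_{i,j}\ell_i*\big(\varphi_{ij}\cdot(\ell_{j+1}*\dot x)\big).$$

*Suppose that x and g are real and locally absolutely continuous, vanish for t ≤ 0, and satisfy $x=a*(x+Ux)+g$. Then*

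$$\|x\|_*+\|\dot x\|_1\lesssim N^2\big(\|g\|_*+N^{-1}\|\dot g\|_1\big).$$

**PROOF.** Put $y=\dot x$. We have $\nu^{-1}\ell_{j+1}*y=(\ell_j-\ell_{j+1})*x$. So the equation and its derivative can be written

$$x(t)=\int K(t,s)x(s)\,ds+g(t),\qquad y(t)=\int H(t,s)y(s)\,ds+\dot g(t).\tag{4.1}$$

By Lemma 4.1(iii), if $c_0$ is small, then both K and H lie between $\frac12a(t-s)$ and $\frac32a(t-s)$. Because $\ell_j-\ell_{j+1}$ and Da have total mass zero,

$$\int_R K(t,s)\,ds=\int_R H(t,s)\,dt=1-N^{-2}.\tag{4.2}$$

In particular H is causal and is a strict contraction on $L^1$. So y is determined linearly by $\dot g$, and it is integrable when $\dot g$ is.

Decompose g by a partition of unity consisting of tent functions with supports of length two. The hypotheses are invariant under shifts of time. It therefore suffices to prove $\|x\|_*+\|y\|_1\lesssim N^2$ when

$$\operatorname{supp}g\subset[0,2],\qquad|g|\le1,\qquad\|\dot g\|_1\le N .$$

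*The maximum.* Take $\varepsilon=c/N^2$ with c a small absolute constant. By (4.2) and the exponential decay of a,

$$\int K(t,s)e^{\varepsilon(t-s)}ds\le1-\tfrac12N^{-2}.$$

For t ≤ 2, the part of this integral over s ≥ 0 is at most 1 − c′ with c′ > 0 absolute, because a has mass ≳ 1 beyond 2. Let $M=\sup_{t\le T}e^{\varepsilon t}|x(t)|$. Then (4.1) gives

$$M\le\max\{(1-c')M+e^{2\varepsilon},\ (1-\tfrac12N^{-2})M\}.$$

Consequently

$$|x(t)|\lesssim e^{-\varepsilon t},\qquad\|x\|_*\lesssim N^2 .\tag{4.3}$$

*The variation.* Let $y_+$ and $y_-$ be the positive and negative parts of y. Since H ≥ 0,

$$|y|\le H|y|-2\min\{Hy_+,Hy_-\}+|\dot g| .\tag{4.4}$$

For a constant B ≥ 1 to be chosen, put

$$w(t)=\min\{1+t/B,\ N^2\},\qquad h(t)=\sqrt{w(t)}/N,\qquad I_t=[t-1-h(t),\ t-1].$$

The weight w has Lipschitz constant 1/B, so $\int w(t)H(t,s)\,dt\le w(s)+C/B$ with C absolute. Multiplying (4.4) by w and integrating gives

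$$\int2w\min\{Hy_+,Hy_-\}\,dt\le(C/B)\|y\|_1+3N .\tag{4.5}$$

Since $1/N\le h\le1$, Lemma 4.1(i) gives $H(t,s)\gtrsim N^{-2}h^{-3}=1/(wh)$ for $s\in I_t$. The integrand in (4.5) is thus at least an absolute constant times

$$\frac1{h(t)}\int_{I_t}|y|\,ds-\frac1{h(t)}\Big|\int_{I_t}y\,ds\Big| .\tag{4.6}$$

Each s ≥ 0 belongs to $I_t$ for all $t\in[s+1,\ s+1+h(s+1)]$, and for those t we have $h(t)\le2h(s+1)$. Hence the first term of (4.6) has integral at least $\|y\|_1/2$. By (4.3), the second has integral

$$\lesssim\int_0^\infty e^{-\varepsilon t}\big(1+N\sqrt{B/t}\big)dt\lesssim\sqrt B\,N^2 .$$

If B is a sufficiently large absolute constant, (4.5) now yields $\|y\|_1\lesssim N^2$. Q.E.D.

**PROOF OF THEOREM 1.3.**

*The matrix.* The state X consists of $p\in R^J$, $q_0\in R$, $q\in R^J$, and a vector $\zeta=(\zeta_k)_{|k|\le2N}$ with $\zeta_{-k}=\bar\zeta_k$. With the Euclidean norm these states form a real inner product space of dimension 4N + 2J + 2. Put

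$$\langle k\rangle=1+|k|,\qquad\lambda_k=-1+i\pi k,\qquad x=\sum_k\langle k\rangle^{-1/2}\zeta_k .$$

Let A be the matrix, in an orthonormal basis, of the following system, where $2\le j\le J$:

$$\begin{aligned}
\dot p_1&=-\nu p_1, &\dot p_j&=-\nu p_j+2\nu p_{j-1},\\
\dot\zeta_k&=\lambda_k\zeta_k+\langle k\rangle^{1/2}F_k\,(x+p_J),\qquad &\dot q_0&=\nu(x-q_0),\\
\dot q_1&=-\nu q_1+\nu(x-q_0), &\dot q_j&=-\nu q_j+2\nu q_{j-1}.
\end{aligned}$$

The functional x has norm $\lesssim\sqrt{\log N}$, and the vector $(\langle k\rangle^{1/2}F_k)$ has norm ≲ N. Hence

$$\nu\le\|A\|_2\lesssim N\log^{3/2}N .\tag{4.7}$$

The characteristic polynomial of A is $(s+\nu)^{2J+1}(1-\hat a(s))\prod(s-\lambda_k)$. Since $|\hat a(s)|<1$ for Re s ≥ 0, A is stable.

*Complex perturbations.* The $(q_J,p_1)$ entry of $(sI-A)^{-1}$ is

$$\frac{L^2s}{4\nu^2}\Big(\frac{\nu}{s+\nu}\Big)^{2J+1}\frac{\hat a(s)}{1-\hat a(s)} .$$

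Evaluating it at s = 2πi and using Lemma 4.1(ii), we obtain

$$\beta(A)\lesssim L^{-2}\log^3N .\tag{4.8}$$

*Real perturbations.* We claim that, for large N,

$$\beta_T(A)\ge\gamma:=c_0\nu/L^2 .\tag{4.9}$$

Let $\|E(t)\|_F\le\gamma$, and fix an initial state. For the moment set E = 0 after some time T ≥ 1, so that all the norms below are finite. Multiply the solution by min{t, 1} and call the result X. Then

$$\dot X=AX+e,\qquad X(0)=0,\qquad e=EX+e_0,$$

where $e_0$ is bounded, supported in [0, 1], and independent of T. Put

$$\Gamma=\|e\|_1,\qquad\Xi=\|x\|_*+\|\dot x\|_1,\qquad\Theta=\Xi+L^2\|e_0\|_1 .$$

We first estimate the whole state in terms of Θ. Write $q=q^\circ+\tilde q$, where

$$q_j^\circ=2^{j-1}\nu^{-1}\ell_{j+1}*\dot x$$

and $\tilde q$ is the response to the components of e in the equations for $q_0,\dots,q_J$. Summing geometric series along the two chains gives

$$\|q^\circ\|_1\lesssim(L/\nu)\,\Xi,\qquad\|p\|_1+\|\tilde q\|_1\lesssim(L/\nu)\,\Gamma .$$

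Integration by parts gives $e^{\lambda_kt}*x=\lambda_k^{-1}(e^{\lambda_kt}*\dot x-x)$. Therefore

$$|\zeta|\lesssim\sqrt{\log N}\,\big(|x|+e^{-t}*|\dot x|\big)+N\,e^{-t}*|p_J|+e^{-t}*|e| .$$

Also $|q_0|\le\ell_1*|x|+e^{-t}*|e|$. So $z=(\zeta,q_0)$ satisfies $\|z\|_*\lesssim\sqrt{\log N}\,\Xi+L\Gamma$. Substituting these bounds in $\Gamma\le\gamma\|X\|_1+\|e_0\|_1$, we get

$$\Gamma\lesssim\Xi/L+(\nu/L)\Gamma+\|e_0\|_1 .$$

Since ν/L → 0, it follows for large N that

$$\Gamma\lesssim\Theta/L,\qquad\|p\|_1+\|\tilde q\|_1\lesssim\Theta/\nu,\qquad\|z\|_*\lesssim\sqrt{\log N}\,\Theta .\tag{4.10}$$

Next we isolate the drift. Index the components of e and the entries of E by the corresponding state variables. Then

$$p_J=\nu^{-1}\sum_{i=1}^J2^{i-1}\ell_i*e_{p_{J+1-i}} .$$

The part of this sum produced by E acting on $q^\circ$ is Ux, with

$$\varphi_{ij}=\nu^{-1}2^{i+j-2}E_{p_{J+1-i},\,q_j},\qquad\sum\|\varphi_{ij}\|_\infty\le\gamma L^2/\nu=c_0 .$$

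Thus $p_J=Ux+u_1+u_2$. Here $u_1$ comes from $e_0$ and from E acting on p and $\tilde q$, while $u_2$ comes from E acting on z. By (4.10),

$$\|u_1\|_1\lesssim\Theta/(L\nu),\qquad\|u_2\|_*\lesssim\sqrt{\log N}\,\Theta/L .$$

The equations for ζ now give $x=a*(x+Ux)+g$, where

$$g=a*(u_1+u_2)+g_0,\qquad g_0=\sum_k\langle k\rangle^{-1/2}e^{\lambda_kt}*e_{\zeta_k} .$$

By the Cauchy–Schwarz inequality, $\|g_0\|_*\lesssim\sqrt{\log N}\,\Gamma$ and $\|\dot g_0\|_1\lesssim N\Gamma$. By Lemma 4.1(i), every signal u satisfies

$$\|a*u\|_*\lesssim\min\{N\|u\|_1,\ \|u\|_*\},\qquad\|Da*u\|_1\lesssim N\|u\|_1 .$$

Altogether, $\|g\|_*+N^{-1}\|\dot g\|_1\lesssim\sqrt{\log N}\,\Theta/L$. Lemma 4.2 yields

$$\Xi\lesssim\frac{N^2\sqrt{\log N}}{L}\,\Theta\le(\log N)^{-1/4}\big(\Xi+L^2\|e_0\|_1\big).$$

For large N this bounds Ξ, and hence $\|X\|_1$, independently of T. Letting T → ∞, we conclude that the solution for the original E is integrable. Its derivative is then integrable too, so the solution tends to zero. This proves (4.9).

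*Conclusion.* By (4.7)–(4.9),

$$\frac{\beta_T(A)^5}{\|A\|_2\,\beta(A)^4}\gtrsim\frac{N^4}{L^2\log^{17/2}N}\asymp\frac1{\log^{10}N}.$$

Finally, (4.7) and (4.8) show that $\|A\|_2/\beta(A)\ge N$ for large N. Q.E.D.

Theorems 1.2 and 1.3 determine the exponent 1/5, but they leave a logarithmic gap. We do not know whether the upper bound can be improved by some power of a logarithm.
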